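\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\W{\mathcal{W}}
\def\N{\mathcal{N}}
\def\C{\mathcal{C}}
\def\bF{\mathbf{F}}
\def\bH{\bar H_Q}

\begin{document}
\title{The Optimal Computation Cost of Multi-User\\ Linearly-Separable Distributed Computing\\ with Stragglers and Many Subfunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed computing over a fixed field $\mathrm{GF}(q)$, where $N$ servers help $K$ users obtain linear combinations of $L$ subfunctions. For linear schemes without stragglers, Khalesi and Elia placed the fraction $\gamma$ of servers that must compute a subfunction between $H_q^{-1}(\log_q(L)/N)$ and $H_q^{-1}(K/N)$. We determine the optimal $\gamma$, with or without stragglers, when $N$ is large, $K/N$ is fixed and there are many subfunctions.

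Our schemes are linear, use files of constant length, and serve every demand matrix. The matching converses hold for almost every demand matrix, in two cases. They hold for \emph{all} schemes, including non-linear ones with arbitrarily long files and vanishing error, once $L$ exceeds an explicit threshold that is at most exponential in $N$ and exponentially smaller than $q^K$. They hold for linear schemes with bounded file length whenever $L/N\to\infty$.

In the one-shot case, if the links are unrestricted, any $\sigma N$ servers may straggle, and $K/N<1-\sigma$, the optimum is $\max\{\sigma,H_q^{-1}(K/N+\sigma)\}$. If any $s$ servers may straggle and each user hears at most $\Delta$ servers, where $\Delta\to\infty$ and $\Delta=o(N)$, we find the whole computation--communication tradeoff. For small $s/\Delta$ it reads $H_q(\gamma)=K/N+s/\Delta$. Under the same conditions on $L$, we also treat independent stragglers and any fixed number of shots.
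\end{abstract}

\begin{IEEEkeywords}
Distributed computing, linearly separable functions, stragglers, covering codes, gradient coding, functional capacity.
\end{IEEEkeywords}

\section{Introduction}
When a computation is spread over many servers, three quantities compete: how often each piece of work is repeated, how many links carry results, and how many servers may fail to answer in time (the stragglers). Coding trades these against one another, as is known from coded MapReduce~\cite{LMYA} and gradient coding~\cite{Tandon,YeAbbe}. This paper studies the tradeoff in the multi-user setting introduced by Khalesi and Elia~\cite{KE}.

\paragraph{The setting in brief}
There are $N$ servers, $K$ users and $L$ subfunctions. The outputs $W_1,\dots,W_L$ of the subfunctions, called files, have entries in $\F=\mathrm{GF}(q)$. User $k$ wants $\sum_\ell f_{k,\ell}W_\ell$, and the coefficients form the $K\times L$ demand matrix $\bF$. The computation cost $\gamma$ is the largest fraction of the servers that compute the same subfunction. In~\cite{KE} a scheme is a factorization $\bF=\mathbf{DE}$. For large $N$ and distinct columns, that paper uses covering codes to bound the optimal cost as
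\begin{equation}\label{eq:KE}
H_q^{-1}\Big(\frac{\log_q L}{N}\Big)\le\gamma\le H_q^{-1}\Big(\frac KN\Big).
\end{equation}
The two sides meet only when the \emph{functional rate} $\log_q(L)/N$ takes its largest value $K/N$.

\paragraph{The questions left open}
\begin{itemize}
\item Where does the optimum lie in~\eqref{eq:KE}, and is it a limit of the problem or only of the schemes considered? A server could send a non-linear function of its files, or code across the entries of long files. The converses in~\cite{KE} and in the later works~\cite{NPME1,NPME2} count factorizations, and do not cover these options.
\item What do stragglers cost? This is raised at the end of~\cite{KE}. The standard remedies use MDS codes over large fields, whereas the gain from covering codes disappears as the field grows.
\item Is there a tradeoff between computation and communication? The upper bound in~\eqref{eq:KE} is reached with a vanishing fraction of the links, so none is visible there.
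\end{itemize}

\paragraph{Summary of the new connection to erasure decoding}
Our converse follows one set function, the uncertainty $\phi(U)$ about the demands that remains when the servers in $U$ are silent. A low computation cost forces an exponential moment of $\phi$ to be large. Tolerance of stragglers forces an average of $\phi$ to be small. We compare the two by an inequality of the kind that Samorodnitsky~\cite{Sam1,Sam2} used to bound the weight distributions of codes. The argument needs no linearity of the scheme. When links are scarce, the erasure probabilities are tailored to the scheme, so that lightly loaded servers are erased more often.

Our scheme uses a covering code that corrects the stragglers only up to a short list. A second code, of very low rate, delivers a hash that selects the right element of the list. It reuses the subfunctions that the servers have already computed.

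\paragraph{Highlights of contributions}
We state the results here for one shot. In each of them $q$ is fixed, $N\to\infty$, and $K/N$ tends to a limit in $(0,1-\sigma)$, where $\sigma$ is the straggler fraction. Achievability holds for every $\bF$. The converse holds for almost every $\bF$, either for all schemes when the functional rate exceeds an explicit $\alpha_0<\lim K/N$, or for linear schemes with bounded file length when $L/N\to\infty$.
\begin{itemize}
\item Theorem~\ref{th:full} shows that with unrestricted links and any $\sigma N$ stragglers, the optimal cost is $\max\{\sigma,H_q^{-1}(K/N+\sigma)\}$.
\item Theorem~\ref{th:iid} gives the optimal cost when the servers straggle independently.
\item Theorem~\ref{th:sparse}, the main result, gives the optimal cost when any $s$ servers may straggle and each user hears at most $\Delta$ servers, with $\Delta\to\infty$, $\Delta=o(N)$ and $s/\Delta\to\sigma$. For small $\sigma$ it is given by
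\[
H_q(\gamma)=\frac KN+\frac s\Delta .
\]
\item Corollary~\ref{cor:none} concerns the case without stragglers. It shows that the upper bound in~\eqref{eq:KE} is optimal, and it replaces the multi-shot bound of~\cite{KE} by the exact value.
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:model} describes the model, and Section~\ref{sec:form} says what optimality means. Section~\ref{sec:main} states and discusses the main results. Section~\ref{sec:none} returns to the setting of~\cite{KE}, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\noindent\textbf{Notations:}
We write $[N]=\{1,\dots,N\}$ and $y^+=\max\{y,0\}$. Column $\ell$ of $\bF$ is $\bF_\ell$. The $Q$-ary entropy function is $H_Q(x)=x\log_Q(Q-1)-x\log_Qx-(1-x)\log_Q(1-x)$. Its inverse takes values in $[0,1-1/Q]$, and $\bH(x)=H_Q(\min\{x,1-1/Q\})$. Shannon entropy $\mathsf H$ and the divergence $\mathrm{KL}(u\|\lambda)$ between Bernoulli laws are in base $q$. We write $\E_\lambda$ for expectation over a set $U\subseteq[N]$ that contains each server independently with probability $\lambda$. ``Almost every $\bF$'' means all but a fraction $o(1)$ of $\F^{K\times L}$ as $N\to\infty$.

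\section{System Model}\label{sec:model}
Each file $W_\ell$ is a row vector in $\F^B$, where $B$ is the file length. The files are the rows of a matrix $\mathbf W$, and user $k$ wants row $k$ of $\bF\mathbf W$, which we call $F_k$. Error probabilities refer to independent uniform files. Each server has $T$ shots, where $T\ge1$ is a fixed integer, and we put
\[
Q=q^T .
\]

\subsection{Phases}
The master node first learns $\bF$. It assigns subfunction $\ell$ to a set $\W_\ell\subseteq[N]$ of servers, and links user $k$ to a set $\N_k\subseteq[N]$ of servers. Server $n$ then forms a message $z_n\in\F^{TB}$, which may be any function of the files $\{W_\ell:n\in\W_\ell\}$, and broadcasts it to the users linked to it.

A set $S$ of servers straggles, and their messages are lost. User $k$ estimates $F_k$ from $S\cap\N_k$ and $(z_n)_{n\in\N_k\setminus S}$, by any rule. A scheme is \emph{linear} if all its messages are $\F$-linear in $\mathbf W$. The schemes of~\cite{KE} are linear, with $B=1$ and $S=\emptyset$.

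\subsection{Stragglers}
In the \emph{worst-case model}, $S$ is any set of at most $s$ servers. The error of a scheme is the largest error probability over all users and all such sets.

In the \emph{independent model}, each server straggles with probability $\sigma$, independently of the other servers and of the files. The error of a scheme is the largest error probability of a user.

\subsection{Computation and Communication Costs}
As in~\cite{KE}, the computation cost is\footnote{We allow idle servers, whereas~\cite{KE} counts active ones. When $L\ge N$, giving each idle server a different subfunction raises $\gamma$ by at most $1/N$.}
\[
\gamma=\frac1N\max_{\ell\in[L]}|\W_\ell| .
\]
The communication constraint is $|\N_k|\le\Delta$ for every $k$. This is a limit for each user, whereas~\cite{KE} measures an average over the users. It implies that the normalized communication cost $\delta$ of~\cite{KE} is at most $T\Delta/N$.

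\section{Problem Formulation}\label{sec:form}
We fix $q$ and $T$ and let $N\to\infty$. In the worst-case model we assume that $s/\Delta\to\sigma$. In both models we assume that
\begin{equation}\label{eq:regime}
\frac K{TN}\to R,\qquad 0<R<1-\sigma .
\end{equation}

\begin{Definition}\label{def:opt}
We say that \emph{the optimal cost is $\gamma^*$, with critical rate $\alpha_0$}, if both of the following hold.

\emph{Achievability.} For each $\gamma>\gamma^*$ there is a constant $B$ such that, for all large $N$, every $L$ and every $\bF\in\F^{K\times L}$, some linear scheme with file length $B$ has cost at most $\gamma$. Its error is zero in the worst-case model and at most $1/N$ in the independent model.

\emph{Converse.} For each $\gamma<\gamma^*$ and each sequence $\varepsilon_N\to0$, almost every $\bF$ has no scheme with cost at most $\gamma$ and error at most $\varepsilon_N$, in each of two cases:
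\begin{itemize}
\item[(C1)] $\liminf\log_q(L)/N>\alpha_0$, and all schemes with all file lengths are allowed;
\item[(C2)] the schemes are linear, with a file length $B=B(N)$ such that $L/(NB^2)\to\infty$.
\end{itemize}
\end{Definition}

In these cases $\gamma^*$ is both the typical and the worst-case cost over demand matrices.

The answers are expressed through the following functions. For $\kappa\in\{0,\sigma/(1-\sigma)\}$ and $x,\gamma\in(0,1]$, let
\begin{equation}\label{eq:C}
c_\kappa(x)=\bH(x)-\sigma-\kappa(\sigma-x)^+,\qquad
C_\kappa(\gamma)=\max_{\gamma\le x\le1}\ \frac\gamma x\,c_\kappa(x).
\end{equation}
In our schemes a fraction $\gamma/x$ of the servers is active, each subfunction goes to a fraction $x$ of these, and each active server supports $Tc_\kappa(x)$ users. Let
\[
x_\kappa=\operatorname{median}\big\{1-Q^{-\sigma},\ \sigma,\ 1-Q^{-\sigma(1+\kappa)}\big\}.
\]
For $t\in(0,1]$ and $b\in[0,\kappa]$, put
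\begin{equation}\label{eq:line}
\lambda_t=\frac{Q^t-1}{Q-1},\qquad
\Lambda_{t,b}(\gamma)=t-\sigma(1+b)+\gamma\Big(b+\log_Q\frac1{\lambda_t}\Big).
\end{equation}
We call the line $\Lambda_{t,b}$ \emph{admissible} if $t\ge\sigma(1+b)$. Finally, let
\[
t(x)=\min\{1,-\log_Q(1-x)\},\qquad \lambda(x)=\lambda_{t(x)} .
\]

\begin{Lemma}\label{lem:env}
We have $C_\kappa(\gamma)=\gamma\,c_\kappa(x_\kappa)/x_\kappa$ for $\gamma<x_\kappa$, and $C_\kappa(\gamma)=c_\kappa(\gamma)$ for $\gamma\ge x_\kappa$. The equation $C_\kappa(\gamma)=R$ has a unique solution $\gamma_\kappa\in(0,1)$, and $C_\kappa(\gamma)>R$ for $\gamma>\gamma_\kappa$. There is an admissible line with positive slope, with $t=t(\max\{\gamma_\kappa,x_\kappa\})$, and with $\Lambda_{t,b}(\gamma_\kappa)=R$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:env}.
\end{proof}

The critical rates will be values of
\[
J(\gamma,\lambda)=\gamma\log_q\frac1\lambda-\mathrm{KL}\big(\gamma+(1-\gamma)\lambda\,\big\|\,\lambda\big).
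\]
This is the mutual information between a Bernoulli$(\gamma)$ bit and its logical OR with an independent Bernoulli$(\lambda)$ bit. We write
\[
\alpha(\kappa)=J\big(\gamma_\kappa,\lambda(\max\{\gamma_\kappa,x_\kappa\})\big).
\]

\subsection{Simple Example}
Let $q=2$, $T=1$ and $s=1$. Two users want $F_1=W_1+W_3$ and $F_2=W_2+W_3$, without error. If $\Delta=3$, three servers can send $W_1+W_3$, $W_2+W_3$ and $W_1+W_2$. Any two of these messages give both demands, and each subfunction is computed twice.

If $\Delta=2$, each user needs two servers, each of which reveals its demand alone. One message is too short to reveal both demands. Four servers are therefore needed, and all four must compute $W_3$. Removing one link from each user has doubled the largest replication.

\section{Computation and Communication Costs with Stragglers}\label{sec:main}

\subsection{Establishing a Relationship to Erasure Decoding}
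For a scheme and a set $U\subseteq[N]$, define
\[
\phi(U)=\frac1B\,\mathsf H\big(\bF\mathbf W\,\big|\,(z_n)_{n\notin U}\big).
\]

\begin{Lemma}\label{lem:phi}
Every scheme has the following properties.
\begin{itemize}
\item[(a)] $0\le\phi(U\cup\{n\})-\phi(U)\le T$.
\item[(b)] The columns $\{\bF_\ell:\W_\ell\subseteq U\}$ span a space of dimension at most $\phi(U)$.
\item[(c)] Let $S$ be a random set of stragglers, independent of the files. If $P$ is the error probability averaged over $S$ and over the users, then $\E\,\phi(S)\le K(H_2(P)+P)$.
\item[(d)] In the worst-case model with error below $1/2$, if $f_{k,\ell}\ne0$ then $|\W_\ell\cap\N_k|>s$.
\end{itemize}
\end{Lemma}
\begin{proof}
The difference in (a) is $1/B$ times a conditional mutual information between $\bF\mathbf W$ and $z_n$, and $\mathsf H(z_n)\le TB$.

For (b), reveal every file with $\W_\ell\not\subseteq U$. These files determine $(z_n)_{n\notin U}$. Given them, the entropy of $\bF\mathbf W$ is $B$ times the dimension in question.

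For (c), apply Fano's inequality to each user and each value of $S$. Then sum over the users and use the concavity of $H_2$.

For (d), suppose otherwise and let $\W_\ell\cap\N_k$ straggle. Then $F_k$ is uniform and independent of what user $k$ receives, so the error is at least $1-q^{-B}\ge1/2$.
\end{proof}

The first theorem says that a low computation cost forces a large exponential moment of $\phi$. It makes no assumption on decoding.

\begin{Theorem}\label{th:bridge}
Fix $\gamma\in(0,1)$, $\lambda\in(0,1]$ and $\eta>0$, and let $\Gamma=\lfloor\gamma N\rfloor$. Assume either (C1) with $\alpha_0=J(\gamma,\lambda)$, or (C2). Then for almost every $\bF$, every allowed scheme with $|\W_\ell|=\Gamma$ for all $\ell$ satisfies
\begin{equation}\label{eq:bridge}
K\le\Gamma\log_q\frac1\lambda+\log_q\Phi+\eta N,\qquad
\Phi=\E_\lambda\big[q^{\phi(U)}\,\mathbf 1\{|U|\ge\Gamma\}\big].
\end{equation}
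\end{Theorem}
\begin{proof}
See Appendix~\ref{app:bridge}.
\end{proof}

The next lemma bounds this moment by an average. For the nullity function of a binary matrix, the inequality is due to Samorodnitsky~\cite{Sam1,Sam2}; see~\cite{AHO} for other alphabets. We need it for arbitrary functions with bounded increments.

\begin{Lemma}\label{lem:sam}
If a function $\phi$ on the subsets of $[N]$ satisfies Lemma~\ref{lem:phi}(a), then for every $t\in(0,1]$,
\[
\log_q\E_{\lambda_t}q^{\phi(U)}\le\E_t\,\phi(U).
\]
\end{Lemma}
\begin{proof}
Write $\lambda=\lambda_t$. The function $y\mapsto\log_q(1-\lambda+\lambda q^y)$ is convex, and it equals $ty$ at $y=0$ and at $y=T$. It is therefore at most $ty$ on $[0,T]$.

We use induction on $N$, the case $N=0$ being trivial. Let $A_0$ and $A_1$ be the values of the left side conditioned on $N\notin U$ and on $N\in U$ (that is, with the last coordinate fixed). Then $0\le A_1-A_0\le T$, so
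\[
\log_q\big((1-\lambda)q^{A_0}+\lambda q^{A_1}\big)\le(1-t)A_0+tA_1 .
\]
Now apply the induction hypothesis to $A_0$ and $A_1$.
\end{proof}

\subsection{The Optimal Computation Cost}
All the results below assume~\eqref{eq:regime} and are in the sense of Definition~\ref{def:opt}. We begin with unrestricted links.

\begin{Theorem}\label{th:full}
In the worst-case model with $\Delta=N$ and $s/N\to\sigma$, the optimal cost is
\[
\gamma^*=\max\big\{\sigma,\ H_Q^{-1}(R+\sigma)\big\}.
\]
The critical rate is $T\big(R+\sigma-\frac Q{Q-1}\gamma^*\big)$ if $\gamma^*>\sigma$, and $0$ otherwise.
\end{Theorem}

\begin{Theorem}\label{th:iid}
In the independent model with $\Delta=N$, the optimal cost is $\gamma_\kappa$ with $\kappa=0$, that is,
\[
\gamma^*=\begin{cases}
H_Q^{-1}(R+\sigma)&\text{if }H_Q^{-1}(R+\sigma)\ge1-Q^{-\sigma},\\[2pt]
R\Big/\log_Q\dfrac{Q-1}{Q^\sigma-1}&\text{otherwise.}
\end{cases}
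\]
The critical rate is $\alpha(0)$. Achievability needs only $B=1$ and $O(\log N)$ links for each user.
\end{Theorem}
\begin{proof}[Proof of Theorems~\ref{th:full} and~\ref{th:iid}]
The converses are proved in Appendix~\ref{app:conv}, and achievability in Appendix~\ref{app:ach}.
\end{proof}

\subsection{Jointly Considering Computation and Communication}
We now let the normalized communication cost vanish, as it does in~\cite{KE}. The number of stragglers then matters through the ratio $s/\Delta$.

\begin{Theorem}\label{th:sparse}
Consider the worst-case model with $\Delta\to\infty$, $\Delta=o(N)$ and $s/\Delta\to\sigma$, and let $\kappa=\sigma/(1-\sigma)$. The optimal cost is $\gamma_\kappa$, the unique solution of
\[
R=\max_{\gamma\le x\le1}\ \frac\gamma x\Big[\bH(x)-\sigma-\frac\sigma{1-\sigma}(\sigma-x)^+\Big].
\]
The critical rate is $\alpha(\kappa)$. The converse does not need the assumption $\Delta=o(N)$.
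\end{Theorem}
\begin{proof}
See Appendices~\ref{app:conv} and~\ref{app:ach}.
\end{proof}

The last term in the bracket has the following origin. By Lemma~\ref{lem:phi}(d), a user must hear more than $s$ copies of each subfunction that it needs. When $x<\sigma$, the covering code supplies too few copies. The optimal remedy is to spend some of the user's links on \emph{helpers}, which compute every subfunction and are shared among many users. The stragglers can then occupy a larger fraction of the remaining links.

\begin{Corollary}\label{cor:trade}
In the worst-case model, let $s/\Delta\to\sigma$ and suppose that
\[
H_Q^{-1}(R+\sigma)\ge\max\{\sigma,1-Q^{-\sigma}\}.
\]
Suppose also that either $\Delta\to\infty$ and $\Delta=o(N)$, or $\Delta=\lfloor N/g\rfloor$ for a fixed integer $g\ge1$. Then the optimal cost is $H_Q^{-1}(R+\sigma)$, with the critical rate of Theorem~\ref{th:sparse}.
\end{Corollary}
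\begin{proof}
The number $x=H_Q^{-1}(R+\sigma)$ satisfies $x\ge x_\kappa$ and $c_\kappa(x)=R$, so $\gamma_\kappa=x$ by Lemma~\ref{lem:env}. Theorem~\ref{th:sparse} gives everything except achievability for $\Delta=\lfloor N/g\rfloor$, which is proved in Appendix~\ref{app:ach}.
\end{proof}

For fixed $R$, the displayed condition holds whenever $\sigma$ is small enough.

\subsection{Discussing the Results}
\emph{The critical rate.} In every case $\alpha_0<TR=\lim K/N$, so (C1) asks for only an exponentially small fraction of the $q^K$ possible columns. In Theorem~\ref{th:full} this is clear from the formula. In the other two theorems, either $\lambda=1$ and $\alpha_0=0$, or $\alpha_0<\gamma_\kappa\log_q(1/\lambda)\le TR$ by Lemma~\ref{lem:env}. Also $\alpha_0\le\log_q2$, because $J$ is information about one bit. Thus $L\ge2^{(1+\eta)N}$ suffices over every field, for any fixed $\eta>0$.

\emph{A numerical comparison.} Take $q=2$, $T=1$ and $K/N=1/2$. The optimal cost without stragglers is about $0.110$. With $\sigma=0.3$ it is about $0.243$ in Theorem~\ref{th:iid}, about $0.255$ in Theorem~\ref{th:sparse}, and $0.3$ in Theorem~\ref{th:full}.

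\emph{Additional servers stop helping.} Without stragglers, the number of copies of a subfunction per user, $\gamma^*N/K$, tends to zero as $N/K$ grows. In Theorems~\ref{th:iid} and~\ref{th:sparse} with $\sigma>0$, this number is a positive constant once $R\le c_\kappa(x_\kappa)$. It is then optimal to leave the extra servers idle.

\emph{Files of one symbol do not suffice in the worst-case model.} Let $B=T=1$ and let $\bF$ have rank $K$. In a zero-error scheme, choose one vector of messages for each value of $\bF\mathbf W$. These form a code of size $q^K$ and distance greater than $s$. For $s/N\to\sigma$, the Plotkin bound forces $R\le(1-\frac q{q-1}\sigma)^+$. Theorem~\ref{th:full} reaches every $R<1-\sigma$ with a constant file length.

\emph{Malicious servers.} Zero-error recovery from $s$ stragglers and $e$ corrupted messages is equivalent to zero-error recovery from $s+2e$ stragglers. Both say that inputs with different values of $F_k$ give messages that differ at more than $s+2e$ servers of $\N_k$. The worst-case results therefore apply to zero-error schemes with malicious servers, with $s+2e$ in place of $s$.

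\section{The One-Shot and Multi-Shot Settings without Stragglers}\label{sec:none}
Setting $\sigma=0$ in Theorem~\ref{th:iid} returns us to the problem of~\cite{KE}.

\begin{Corollary}\label{cor:none}
Suppose that there are no stragglers and that $K/(TN)\to R\in(0,1)$. Then the optimal cost is $\gamma^*=H_{q^T}^{-1}(R)$, with critical rate $T\big(R-\frac Q{Q-1}\gamma^*\big)$. Achievability holds with zero error and $B=1$.
\end{Corollary}
\begin{proof}
The critical rate is evaluated in~\eqref{eq:J} below. The scheme for Theorem~\ref{th:iid} never fails when $S=\emptyset$.
\end{proof}

For $T=1$, the upper bound in~\eqref{eq:KE} is thus the optimum in the linear model of~\cite{KE} for almost every $\bF$, whenever $L/N\to\infty$. The lower costs that are offered conditionally in~\cite[Corollary~1]{KE} are available only for a vanishing fraction of the demand matrices.

Above the critical rate, non-linear coding and long files do not help either. For example, take $q=2$, $K/N=1/2$ and $L=2^{0.3N}$. Then~\eqref{eq:KE} leaves the range from about $0.053$ to about $0.110$. Here $\alpha_0\approx0.28$, so the upper end is optimal among all schemes.

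For $T>1$, the bound in~\cite[Theorem~4]{KE} is $TH_q^{-1}(K/(TN))$. As $T$ grows with $K/N$ fixed, this behaves like $K/(N\log_qT)$. The optimum in Corollary~\ref{cor:none} behaves like $K/(NT)$, which is smaller by an unbounded factor.

\section{Conclusions}\label{sec:concl}
We have found the optimal computation cost over a fixed field in three straggler settings, for systems with many subfunctions. Above an explicit functional rate this cost is an information-theoretic limit, and linear schemes with short files attain it. Stragglers also create a tradeoff between computation and communication, which Theorem~\ref{th:sparse} determines when $\Delta$ is unbounded and sublinear.

The closest earlier work is~\cite{KE}. Its successors~\cite{Tess,NPME1,NPME2} constrain the load of each server, and consider linear schemes without stragglers. Over finite fields, the bounds of~\cite{NPME2} meet as $q\to\infty$ under divisibility conditions. Our proof of case (C2) is a counting argument in the same spirit as~\cite{NPME1,NPME2}. Stragglers have mostly been studied for one user and large fields~\cite{Tandon,YeAbbe,ShortDot,Wan1,Wan2}. Lemma~\ref{lem:phi}(d) is the replication bound of~\cite{Tandon}. As $q\to\infty$, the cost in Theorem~\ref{th:full} tends to $\sigma+R$, which has the form of the tradeoffs in~\cite{YeAbbe,ShortDot}.

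Several other ingredients come from elsewhere. Examining the subfunctions that live inside a random set of servers is the cell-sampling method of data structure lower bounds~\cite{PTW}. List decoding from erasures, and the use of side information to select from a list, are studied in~\cite{Gur1,Gur2}. The code that delivers our hash is a small-field version of gradient coding for arbitrary assignments~\cite{JM}.

Two cases remain open. Below the critical rate, we do not determine the optimum for non-linear schemes or for unrestricted file lengths. When $\Delta/N$ tends to a constant in $(0,1)$, we have the converse of Theorem~\ref{th:sparse}, but we prove it tight only in the cases of Corollary~\ref{cor:trade}.

\appendices

\section{Proof of Lemma~\ref{lem:env}}\label{app:env}
The line $x\mapsto t+x\log_Q(1/\lambda_t)$ is the tangent to $H_Q$ at $1-Q^{-t}$, and its slope is non-negative. It therefore lies above $\bH$, with equality at $x$ when $t=t(x)$. Hence
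\[
\Lambda_{t,b}(x)=t+x\log_Q\frac1{\lambda_t}-\sigma-b(\sigma-x)\ \ge\ c_\kappa(x).
\]
Equality holds when $t=t(x)$, provided that $b=\kappa$ if $x<\sigma$ and $b=0$ if $x>\sigma$. We then say that the line \emph{touches at $x$}.

An admissible line has a non-negative intercept. For $x\ge\gamma$ this gives
\[
\frac\gamma x\,c_\kappa(x)\le\frac\gamma x\,\Lambda_{t,b}(x)\le\Lambda_{t,b}(\gamma),
\]
so every admissible line lies above $C_\kappa$.

If $\sigma=0$, then $x_\kappa=0$ and every line is admissible. Suppose that $\sigma>0$, and put $y_1=1-Q^{-\sigma}$ and $y_2=1-Q^{-\sigma(1+\kappa)}$, so that $y_1\le y_2$. In each of the following cases, a line with zero intercept touches at $x_\kappa$.
\begin{itemize}
\item If $\sigma<y_1$, then $x_\kappa=y_1$. Take $t=\sigma$ and $b=0$.
\item If $y_1\le\sigma\le y_2$, then $x_\kappa=\sigma$ and $\sigma\le t(\sigma)\le\sigma(1+\kappa)$. Take $t=t(\sigma)$ and $b=t/\sigma-1$.
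\item If $y_2<\sigma$, then $x_\kappa=y_2$. Take $t=\sigma(1+\kappa)$ and $b=\kappa$. We must check that $t\le1$, which is clear for $\kappa=0$. Otherwise $t=\sigma/(1-\sigma)$, and $t>1$ would give $Q^t\ge1+t=1/(1-\sigma)$, contrary to $y_2<\sigma$.
\end{itemize}
For $\gamma<x_\kappa$, this line and the choice $x=x_\kappa$ in~\eqref{eq:C} show that $C_\kappa(\gamma)=\Lambda_{t,b}(\gamma)=\gamma c_\kappa(x_\kappa)/x_\kappa$.

For $\gamma\ge x_\kappa$, some line touching at $\gamma$ is admissible, because $t(\gamma)$ is non-decreasing and $b$ can be chosen non-increasing. For that line, $C_\kappa(\gamma)=\Lambda_{t,b}(\gamma)=c_\kappa(\gamma)$.

Thus $C_\kappa$ is the minimum of the admissible lines. It is continuous, concave and non-decreasing, it tends to $0$ at $0$, and $C_\kappa(1)=1-\sigma>R$. The claims about $\gamma_\kappa$ follow. The line found at $\gamma_\kappa$ has positive slope, because its value at $1$ is at least $1-\sigma$.\qed

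\section{Proof of Theorem~\ref{th:bridge}}\label{app:bridge}
Let $\bF$ be uniformly random.

\subsection{Case (C1)}
Put $M_0=2K^2\log_2q$. With probability $1-o(1)$, every subspace $V\subseteq\F^K$ satisfies
\begin{equation}\label{eq:evasive}
|\{\ell:\bF_\ell\in V\}|\le\max\{M_0,\ 6Lq^{\dim V-K}\}.
\end{equation}
Indeed, the left side is binomial with mean $Lq^{\dim V-K}$. A binomial variable $X$ satisfies $\Pr(X\ge y)\le2^{-y}$ whenever $y\ge6\E X$. There are at most $q^{K^2}$ subspaces, and $q^{K^2}2^{-M_0}\to0$.

Fix such an $\bF$ and any scheme, and let $\nu(U)=|\{\ell:\W_\ell\subseteq U\}|$. This is zero unless $|U|\ge\Gamma$. By Lemma~\ref{lem:phi}(b) and~\eqref{eq:evasive},
\begin{equation}\label{eq:nu}
\nu(U)\le M_0+6Lq^{\phi(U)-K}\,\mathbf 1\{|U|\ge\Gamma\}.
\end{equation}

Let $u=\gamma+(1-\gamma)\lambda$, and let $\mathcal E$ be the event $|U|\ge uN-N^{2/3}$. Conditioned on $U\supseteq\W_\ell$, the size of $U$ has mean $uN+O(1)$ and variance at most $N$. So $\mathcal E$ has conditional probability at least $1/2$ for large $N$, and summing over $\ell$ gives
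\[
\E_\lambda[\nu(U)\mathbf 1_{\mathcal E}]\ge\tfrac12L\lambda^\Gamma .
\]
Without the conditioning, the Chernoff bound gives $\Pr(\mathcal E)\le q^{-N\mathrm{KL}(u\|\lambda)+o(N)}$; this is trivial when $\lambda=1$. Using~\eqref{eq:nu}, we obtain
\[
\tfrac12L\lambda^\Gamma\le M_0\,q^{-N\mathrm{KL}(u\|\lambda)+o(N)}+6Lq^{-K}\Phi .
\]
The first term on the right, divided by $L\lambda^\Gamma$, is $q^{NJ(\gamma,\lambda)+o(N)}/L$, which tends to $0$. Hence $q^K\lambda^\Gamma\le24\,\Phi$ for large $N$, and~\eqref{eq:bridge} follows.

\subsection{Case (C2)}
In a linear scheme, the pair $(\mathbf z,\bF\mathbf W)$, where $\mathbf z=(z_1,\dots,z_N)$, is uniform on a subspace $\mathcal Z$ of $\F^{(TN+K)B}$. There are $q^{O(N^2B^2)}$ such subspaces.

Let $\mathcal Y_U$ be the space of all $\mathbf Y\in\F^{K\times B}$ such that $(\mathbf z,\mathbf Y)\in\mathcal Z$ for some $\mathbf z$ that vanishes outside $U$. Then $\phi(U)=\dim(\mathcal Y_U)/B$. Define
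\[
V_U=\{\mathbf v\in\F^K:\ \mathbf vw\in\mathcal Y_U\text{ for every row vector }w\in\F^B\},\qquad
\mathcal V=\bigcup_{|U|=\Gamma}V_U .
\]
All these objects, and hence $\Phi$, depend only on $\mathcal Z$.

The subspace $V_U$ grows with $U$. Every matrix whose columns lie in $V_U$ belongs to $\mathcal Y_U$, so $\dim V_U\le\phi(U)$. For each $\mathbf v\in\mathcal V$, the event that $\mathbf v\in V_U$ and $|U|\ge\Gamma$ has probability at least $\lambda^\Gamma$. Summing over $\mathbf v$ gives $|\mathcal V|\lambda^\Gamma\le\Phi$. So if $\mathcal Z$ violates~\eqref{eq:bridge}, then $|\mathcal V|\le q^{K-\eta N}$.

Setting all files but $W_\ell$ to zero shows that $\bF_\ell\in V_{\W_\ell}\subseteq\mathcal V$ for every $\ell$. For a fixed violating $\mathcal Z$, this happens with probability at most $q^{-\eta NL}$. Since $L/(NB^2)\to\infty$, a union bound over $\mathcal Z$ completes the proof.\qed

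\section{Proof of the Converses in Theorems~\ref{th:full}--\ref{th:sparse}}\label{app:conv}
It is enough to exclude costs $\gamma<\gamma^*$ that are arbitrarily close to $\gamma^*$. A server may ignore a file, so we may enlarge every $\W_\ell$ to size exactly $\Gamma=\lfloor\gamma N\rfloor$. In each case we choose $\lambda$ with $J(\gamma^*,\lambda)=\alpha_0$. Since $J$ is continuous in its first argument, Theorem~\ref{th:bridge} applies when $\gamma$ is close enough to $\gamma^*$. All error terms below are uniform over the schemes.

\subsection{Theorem~\ref{th:full}}
By Lemma~\ref{lem:phi}(d), every non-zero $\bF$ has cost greater than $s/N$. This settles the case $\gamma^*=\sigma$.

Otherwise take $\gamma\in(\sigma,\gamma^*)$, $t=t(\gamma^*)$ and $\lambda=\lambda_t$. Here $\gamma^*<1-1/Q$, so $\lambda=\gamma^*/((Q-1)(1-\gamma^*))<1$. The number $u=\gamma^*+(1-\gamma^*)\lambda$ equals $Q\gamma^*/(Q-1)$. It satisfies $u/\lambda=Q^{1-t}$ and $(1-u)/(1-\lambda)=Q^{-t}$, so $\mathrm{KL}(u\|\lambda)=T(u-t)$. Since $t+\gamma^*\log_Q(1/\lambda)=H_Q(\gamma^*)$, we get
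\begin{equation}\label{eq:J}
J(\gamma^*,\lambda(\gamma^*))=T\Big(H_Q(\gamma^*)-\frac Q{Q-1}\gamma^*\Big),
\end{equation}
which is the stated critical rate.

For large $N$, any $U$ with $|U|\ge\Gamma$ contains a set of size $s$. Parts (a) and (c) of Lemma~\ref{lem:phi} then give $\phi(U)\le T(|U|-s)+o(N)$. Since $\E_\lambda Q^{|U|}=Q^{tN}$, it follows that $\log_q\Phi\le TN(t-\sigma)+o(N)$. Theorem~\ref{th:bridge} now yields
\[
R\le t-\sigma+\gamma\log_Q\frac1\lambda+\eta+o(1)
=R-(\gamma^*-\gamma)\log_Q\frac1\lambda+\eta+o(1).
\]
This is false for small $\eta$ and large $N$.

\subsection{Theorems~\ref{th:iid} and~\ref{th:sparse}}
Take the admissible line $\Lambda_{t,b}$ given by Lemma~\ref{lem:env}, and let $\lambda=\lambda_t$. We shall show that, for each fixed $\eta\in(0,1)$ and almost every $\bF$,
\begin{equation}\label{eq:avg}
\E_t\,\phi(U)\le TN\big(t-\sigma(1+b)+b\gamma+\eta\big)+o(N).
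\end{equation}
Theorem~\ref{th:bridge} and Lemma~\ref{lem:sam} then give $R\le\Lambda_{t,b}(\gamma)+2\eta+o(1)$. This is false for small $\eta$ and large $N$, since $\Lambda_{t,b}(\gamma)<\Lambda_{t,b}(\gamma^*)=R$.

In the independent model we have $b=0$ and $t\ge\sigma$. Couple the straggler set $S$ with $U$ so that $S\subseteq U$. Then~\eqref{eq:avg} follows from parts (a) and (c) of Lemma~\ref{lem:phi}. For the worst-case model we use three steps.

\emph{Step 1: most users hear enough copies on average.}
Let $\mathbf a_n\in\{0,1\}^L$ indicate the subfunctions computed by server $n$, and let $\xi_n\in[0,1]$ be the mean of its entries. Then $\sum_n\xi_n=\Gamma$. Write $\xi(\N_k)=\sum_{n\in\N_k}\xi_n$.

Put $p=1-1/q$, and let $\mathbf M$ be the real $K\times L$ matrix with entries $\mathbf 1\{f_{k,\ell}\ne0\}-p$. A $K\times L$ matrix with independent mean-zero entries bounded by $1$, where $K\le L\to\infty$, has operator norm at most $A\sqrt L$ with probability $1-o(1)$, for an absolute constant $A$~\cite[Theorem~4.4.5]{Ver}. Both (C1) and (C2) give $L\ge K$ for large $N$. So for almost every $\bF$,
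\[
\|\mathbf M\mathbf a\|_2\le AL\qquad\text{for all }\mathbf a\in\{0,1\}^L .
\]

By Lemma~\ref{lem:phi}(d), $(p+M_{k,\ell})(|\W_\ell\cap\N_k|-s)\ge0$ for all $k$ and $\ell$. Averaging over $\ell$, and writing $\mathbf a_0$ for the all-one vector, we get
\[
p\,\big(s-\xi(\N_k)\big)\le\frac1L\sum_{n\in\N_k}|(\mathbf M\mathbf a_n)_k|+\frac sL\,|(\mathbf M\mathbf a_0)_k| .
\]
There are at most $K\Delta$ pairs $(k,n)$ with $n\in\N_k$. The Cauchy--Schwarz inequality therefore gives
\[
p\sum_k\big(s-\xi(\N_k)\big)^+\le A\sqrt{K\Delta N}+As\sqrt K=o(K\Delta),
\]
where we used $\Delta\to\infty$. Hence all but $o(K)$ users satisfy $\xi(\N_k)\ge s-o(\Delta)$. Call these users good.

\emph{Step 2: an erasure pattern tailored to the scheme.}
Let
\[
\sigma_n=\sigma(1+b)-b\,\xi_n .
\]
We have $\sigma_n\ge0$ because $b\le\sigma/(1-\sigma)$, and $\sigma_n\le t$ because the line is admissible. Let $S$ contain each server $n$ independently with probability $(1-\eta)\sigma_n$. For a good user,
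\[
\E|S\cap\N_k|\le(1-\eta)\big(\sigma(1+b)\Delta-bs+o(\Delta)\big)=(1-\eta)\sigma\Delta+o(\Delta),
\]
and the variance is at most $\Delta$. If $\sigma>0$, Chebyshev's inequality shows that $|S\cap\N_k|\le s$ with probability $1-o(1)$. If $\sigma=0$, then $S$ is empty.

The set $S$ may have far more than $s$ elements. However, user $k$ is affected only by $S\cap\N_k$, and its error is at most $\varepsilon_N$ whenever $|S\cap\N_k|\le s$. The average error is therefore $o(1)$, and Lemma~\ref{lem:phi}(c) gives $\E\,\phi(S)=o(N)$.

\emph{Step 3: comparison.}
Since $\sigma_n\le t$, we can couple $S$ with $U$ so that $S\subseteq U$. By Lemma~\ref{lem:phi}(a),
\[
\E_t\,\phi(U)\le\E\,\phi(S)+T\sum_n\big(t-(1-\eta)\sigma_n\big).
\]
Here $\sum_n\sigma_n=N\sigma(1+b)-b\Gamma$, and this sum is at most $N$. This proves~\eqref{eq:avg}.\qed

\section{Codes for One Group of Users}\label{app:codes}
Let $\F_Q=\mathrm{GF}(Q)$. For a linear code $\C\subseteq\F_Q^m$ and a set $S\subseteq[m]$, let $\C(S)$ be the subcode of words supported on $S$. The first lemma combines the covering property of random linear codes~\cite{Blin} with their behaviour under erasures~\cite{Gur1}.

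\begin{Lemma}\label{lem:inner}
Let $x\in(0,1]$, $r>0$ and $\beta>\sigma\ge0$ satisfy $r+\beta<\bH(x)$. There is a constant $d$ such that, for all large $m$, there are a linear code $\C\subseteq\F_Q^m$ and a matrix $\mathbf D\in\F_Q^{\lceil rm\rceil\times m}$ with the following properties.
\begin{itemize}
\item[(a)] Every vector in $\F_Q^{\lceil rm\rceil}$ equals $\mathbf{De}$ for some $\mathbf e\in\C$ of weight at most $xm$.
\item[(b)] $\dim\C(S)\le d$ whenever $|S|\le\beta m$.
\item[(c)] If $S$ contains each position independently with probability $\sigma$, then $\Pr(\C(S)\ne0)\le2^{-m/d}$.
\end{itemize}
\end{Lemma}
\begin{proof}
Choose $\eta>0$ with $r+\beta+4\eta<\bH(x)$. Put $d_0=\lceil2/\eta\rceil$, $h=\lceil(\beta+\eta)m\rceil$ and $k_0=\lceil rm\rceil+d_0$. Draw independent uniform matrices $\mathbf H\in\F_Q^{h\times m}$ and $\mathbf D_0\in\F_Q^{k_0\times m}$, and let $\C=\ker\mathbf H$.

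Fix $S$ with $|S|\le\beta m$. A union bound over $i$-tuples of independent vectors gives
\[
\Pr(\dim\C(S)\ge i)\le Q^{i|S|-ih}\le Q^{-i\eta m}.
\]
With $i=d_0$, a union bound over $S$ shows that (b) holds with probability $1-o(1)$, for any $d\ge d_0$. The random set in (c) exceeds size $\beta m$ with exponentially small probability. So the case $i=1$ shows that the probability in (c) has an exponentially small mean over $\mathbf H$. By Markov's inequality, (c) holds with probability $1-o(1)$ for a large enough constant $d$.

Call $\mathbf v\in\F_Q^{k_0}$ \emph{missed} if no $\mathbf e$ of weight at most $xm$ has $\mathbf{He}=0$ and $\mathbf D_0\mathbf e=\mathbf v$. The zero vector is not missed. The Hamming ball of radius $xm$ has $Q^{m\bH(x)-o(m)}$ elements. So for $\mathbf v\ne0$ and large $m$, the number of such $\mathbf e$ has mean at least $Q^{2\eta m}$. The events for two different non-zero vectors $\mathbf e$ are independent if the vectors are linearly independent, and disjoint otherwise. The variance is thus at most the mean, and $\mathbf v$ is missed with probability at most $Q^{-2\eta m}$.

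By Markov's inequality we can now fix $\mathbf H$ and $\mathbf D_0$ so that (b) and (c) hold and at most a fraction $Q^{-\eta m}$ of the vectors is missed. Draw $\mathbf v_1,\dots,\mathbf v_{d_0}$ independently and uniformly. For a given $\mathbf v$, all the vectors $\mathbf v-\mathbf v_i$ are missed with probability at most $Q^{-2m}$. There are at most $Q^m$ vectors $\mathbf v$, so for some choice of the $\mathbf v_i$ this happens for no $\mathbf v$.

Let $\Pi:\F_Q^{k_0}\to\F_Q^{\lceil rm\rceil}$ be a linear surjection whose kernel contains all the $\mathbf v_i$. Then $\mathbf D=\Pi\mathbf D_0$ satisfies (a).
\end{proof}

We use this code as follows. Identify $\F_Q$ with $\F^T$ as vector spaces over $\F$. For a group of at most $T\lceil rm\rceil$ users, the part of $\bF_\ell$ that concerns the group becomes a vector $\mathbf v_\ell\in\F_Q^{\lceil rm\rceil}$, after padding with zeros. Choose $\mathbf e_\ell\in\C$ of weight at most $xm$ with $\mathbf{De}_\ell=\mathbf v_\ell$, and put
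\begin{equation}\label{eq:XY}
\mathbf X=\sum_\ell\mathbf e_\ell W_\ell\in\F_Q^{m\times B},\qquad
\mathbf Y=\mathbf{DX}=\sum_\ell\mathbf v_\ell W_\ell .
\end{equation}
The matrix $\mathbf Y$ lists the demands of the group, and every column of $\mathbf X$ lies in $\C$. Row $n$ of $\mathbf X$ consists of $TB$ symbols of $\F$. It involves only the files whose vector $\mathbf e_\ell$ is non-zero at $n$.

\begin{Lemma}\label{lem:group}
Let $x,\mu\in(0,1]$ and $r>0$ satisfy
\begin{equation}\label{eq:cond}
\mu(1-x)<1-\sigma,\qquad r+\sigma/\mu<\bH(x).
\end{equation}
There is an integer $B_0$ such that the following holds for every sufficiently large fixed integer $G$, with $B=GB_0$. Let $s/\Delta\to\sigma$, and let $\Delta$ be large. Take $m=\lfloor\mu\Delta\rfloor$ main servers and $\Delta-m$ helpers. Then any $T\lceil rm\rceil$ demands have a linear scheme in which
\begin{itemize}
\item each subfunction is computed by $\lfloor xm\rfloor$ main servers and by all the helpers;
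\item each main server sends at most $TB$ symbols, and each helper sends $B_0$ symbols;
\item the messages of any $\Delta-s$ of these servers determine all the demands.
\end{itemize}
\end{Lemma}
\begin{proof}
Choose $\eta>0$ with $\sigma+4\eta<1-\mu(1-x)$, and $B_0$ with $q^{\eta B_0}\ge4$. Put $\mathbb K=\mathrm{GF}(q^{B_0})$ and $j=\lceil\eta\Delta\rceil$, so that $|\mathbb K|^j\ge4^\Delta$. Choose $\beta$ with $\sigma/\mu<\beta<\bH(x)-r$, and let $G$ satisfy $\sigma/\mu+1/G<\beta$. Take $\C$ and $\mathbf D$ from Lemma~\ref{lem:inner}, and use the notation of~\eqref{eq:XY}.

Let $\W_\ell$ consist of all the helpers and of $\lfloor xm\rfloor$ main servers that include the support of $\mathbf e_\ell$. For large $\Delta$,
\begin{equation}\label{eq:rep}
|\W_\ell|\ge\Delta-\mu(1-x)\Delta-1\ge s+3j .
\end{equation}

\emph{The first part of the messages.}
Split the $B$ columns of $\mathbf X$ into $G$ segments of length $B_0$. Split the main servers into classes $P_1,\dots,P_G$, each of size at most $\lceil m/G\rceil$. A server in $P_i$ sends its row of $\mathbf X$ with segment $i$ left out. This frees $TB_0\ge B_0$ symbols of its message.

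Let $S$ be a set of at most $s$ main servers. For large $\Delta$ we have $|S\cup P_i|\le\beta m$ for every $i$. Let $\mathcal A_S$ be the space of $\lceil rm\rceil\times B$ matrices whose columns in segment $i$ lie in $\mathbf D\,\C(S\cup P_i)$, for each $i$. By Lemma~\ref{lem:inner}(b), $|\mathcal A_S|\le Q^{dB}$. When the main servers that straggle are those in $S$, the entries received determine $\mathbf Y$ up to an element of $\mathcal A_S$.

\emph{The hash.}
A uniformly random $\F$-linear map $\chi:\F_Q^{\lceil rm\rceil\times B}\to\mathbb K^j$ sends a given non-zero matrix to zero with probability at most $4^{-\Delta}$. The spaces $\mathcal A_S$ contain at most $2^\Delta Q^{dB}$ matrices in all, and $d$ and $B$ are constants. So for large $\Delta$ we can fix a map $\chi$ that is injective on every $\mathcal A_S$. It remains to deliver $\chi(\mathbf Y)$.

\emph{The second part of the messages.}
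There are matrices $\mathbf A_1\in\mathbb K^{(s+j)\times\Delta}$ and $\mathbf A_2\in\mathbb K^{j\times\Delta}$ with two properties: any $s$ columns of $\mathbf A_1$ are independent, and any $s+3j$ columns of the matrix formed by stacking $\mathbf A_1$ on $\mathbf A_2$ have rank $s+2j$. Indeed, for uniform matrices each of these at most $2^{\Delta+1}$ conditions fails with probability at most $|\mathbb K|^{-j}\le4^{-\Delta}$.

By~\eqref{eq:rep}, for each $\ell$ there is a matrix $\Theta_\ell\in\mathbb K^{\Delta\times j}$ whose rows outside $\W_\ell$ vanish, with $\mathbf A_1\Theta_\ell=0$ and $\mathbf A_2\Theta_\ell=\mathbf I$. Put
\[
\mathbf y=\sum_\ell\Theta_\ell\,\chi(\mathbf v_\ell W_\ell)\in\mathbb K^\Delta .
\]
Each server $n$, whether main or helper, can compute $y_n$ from its own files, and sends it as $B_0$ symbols of $\F$. Since $\mathbf A_1\mathbf y=0$, any $s$ missing entries of $\mathbf y$ can be recovered. Then $\mathbf A_2\mathbf y=\chi(\mathbf Y)$, which together with the first part determines $\mathbf Y$.
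\end{proof}

\section{Proof of Achievability}\label{app:ach}

\subsection{Theorem~\ref{th:full} and Corollary~\ref{cor:trade}}
Let $\Delta=\lfloor N/g\rfloor$, where $g=1$ for Theorem~\ref{th:full}. Let $\gamma\le1$ exceed $\max\{\sigma,H_Q^{-1}(R+\sigma)\}$, and choose $r$ with $R<r<\bH(\gamma)-\sigma$. Then~\eqref{eq:cond} holds with $\mu=1$ and $x=\gamma$, and there are no helpers. Apply Lemma~\ref{lem:group} to $g$ disjoint sets of $\Delta$ servers. For large $N$ they serve $gT\lceil r\Delta\rceil\ge K$ users, at cost at most $\gamma$.

\subsection{Theorems~\ref{th:iid} and~\ref{th:sparse}}
Let $\gamma_\kappa<\gamma\le1$. By Lemma~\ref{lem:env} and~\eqref{eq:C}, there are $x\in[\gamma,1]$ and $r$ with
\[
Rx/\gamma<r<c_\kappa(x).
\]
In particular $R/r<1$ and $xR/r<\gamma$.

For a group size $m=o(N)$ to be chosen, split the users into $g=\lceil K/(T\lceil rm\rceil)\rceil$ groups of at most $T\lceil rm\rceil$ users. Give each group $m$ main servers of its own. This takes
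\[
gm\le(R/r+o(1))N
\]
servers, and each subfunction is computed by at most $(xR/r+o(1))N$ of them.

\emph{Theorem~\ref{th:iid}.}
Here $r+\sigma<\bH(x)$, so Lemma~\ref{lem:inner} applies for some $\beta>\sigma$. Take $B=1$ and $m=\lceil2d\log_2N\rceil$. Each server sends its entry of $\mathbf X$ in~\eqref{eq:XY}, and each user hears the $m$ servers of its group. A group recovers $\mathbf X$ unless its stragglers support a non-zero codeword, which has probability at most $N^{-2}$. The probability that any user fails is thus at most $1/N$. For large $N$ the cost is at most $\gamma$.

\emph{Theorem~\ref{th:sparse}.}
Let $\mu_0=1$ if $x\ge\sigma$, and $\mu_0=(1-\sigma)/(1-x)$ otherwise. Then
\[
\sigma/\mu_0=\sigma+\kappa(\sigma-x)^+,
\]
so $r+\sigma/\mu_0<\bH(x)$. Any $\mu$ slightly below $\mu_0$ therefore satisfies~\eqref{eq:cond}. Take $m=\lfloor\mu\Delta\rfloor$ and apply Lemma~\ref{lem:group} to each group.

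Let each set of $\Delta-m$ helpers be shared by up to $G$ groups. A helper then sends at most $GB_0=B$ symbols, which is within its budget. Each user hears $\Delta$ servers, and decodes without error when any $s$ servers straggle. The number of helpers is at most
\[
\lceil g/G\rceil\,\Delta\le\Big(\frac1{\mu G}+o(1)\Big)N .
\]
Choose the constant $G$ so large that $R/r+1/(\mu G)<1$ and $xR/r+1/(\mu G)<\gamma$. For large $N$, the scheme then fits into $N$ servers and has cost at most $\gamma$.\qed

\begin{thebibliography}{99}
\bibitem{KE} A.~Khalesi and P.~Elia, ``Multi-user linearly-separable distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~10, pp.~6314--6339, 2023. Statement numbers refer to arXiv:2206.11119.
\bibitem{LMYA} S.~Li, M.~A. Maddah-Ali, Q.~Yu, and A.~S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~1, 2018.
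\bibitem{Tandon} R.~Tandon, Q.~Lei, A.~G. Dimakis, and N.~Karampatziakis, ``Gradient coding: Avoiding stragglers in distributed learning,'' in \emph{Proc. ICML}, 2017.
\bibitem{YeAbbe} M.~Ye and E.~Abbe, ``Communication-computation efficient gradient coding,'' in \emph{Proc. ICML}, 2018.
\bibitem{NPME1} K.~K.~K. Namboodiri, E.~Peter, D.~Malak, and P.~Elia, ``Fundamental limits of distributed computing for linearly separable functions,'' arXiv:2509.23447, 2025.
\bibitem{NPME2} K.~K.~K. Namboodiri, E.~Peter, D.~Malak, and P.~Elia, ``Fundamental limits of multi-user distributed computing of linearly separable functions,'' arXiv:2601.10603, 2026.
\bibitem{Sam1} A.~Samorodnitsky, ``An upper bound on $\ell_q$ norms of noisy functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~2, 2020.
\bibitem{Sam2} A.~Samorodnitsky, ``An improved bound on $\ell_q$ norms of noisy functions,'' preprint, 2020.
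\bibitem{AHO} O.~S. Abawonse, J.~H\k{a}z{\l}a, and R.~O'Donnell, ``Generalized Samorodnitsky noisy function inequalities, with applications to error-correcting codes,'' preprint, 2025.
\bibitem{Tess} A.~Khalesi and P.~Elia, ``Tessellated distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, no.~6, pp.~4754--4784, 2025.
\bibitem{ShortDot} S.~Dutta, V.~Cadambe, and P.~Grover, ``Short-Dot: Computing large linear transforms distributedly using coded short dot products,'' in \emph{Proc. NIPS}, 2016.
\bibitem{Wan1} K.~Wan, H.~Sun, M.~Ji, and G.~Caire, ``Distributed linearly separable computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~2, 2022.
\bibitem{Wan2} K.~Wan, H.~Sun, M.~Ji, and G.~Caire, ``On the tradeoff between computation and communication costs for distributed linearly separable computation,'' \emph{IEEE Trans. Commun.}, vol.~69, no.~11, 2021.
\bibitem{PTW} R.~Panigrahy, K.~Talwar, and U.~Wieder, ``Lower bounds on near neighbor search via metric expansion,'' in \emph{Proc. FOCS}, 2010.
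\bibitem{Gur1} V.~Guruswami, ``List decoding from erasures: Bounds and code constructions,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~11, 2003.
\bibitem{Gur2} V.~Guruswami, ``List decoding with side information,'' in \emph{Proc. IEEE Conf. Computational Complexity}, 2003.
\bibitem{JM} T.~Jahani-Nezhad and M.~A. Maddah-Ali, ``Optimal communication-computation trade-off in heterogeneous gradient coding,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~2, no.~3, 2021.
\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Blin} V.~M. Blinovskii, ``Lower asymptotic bound on the number of linear code words in a sphere of given radius in $F_q^n$,'' \emph{Probl. Inf. Transm.}, vol.~23, no.~2, 1987.
\end{thebibliography}
\end{document}
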